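# Lower Bounds on Rapid Infeasibility Detection for Nearly Feasible Equality Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**
Armand and Tran (J Optim Theory Appl 181:197–215, 2019) gave an augmented Lagrangian method that converges quadratically to an infeasible stationary point. They asked for rapid convergence whatever the norm $\delta$ of the constraints at that point. We show that, when the number of constraints is unrestricted, no algorithm based on values, Jacobians and Hessians of the Lagrangian has an order of convergence greater than one uniformly in $\delta$. Our problems are smooth and satisfy a uniform second-order condition with fixed constants. A deterministic algorithm can be held to a linear rate during $\Omega(\log(1/\delta))$ evaluations, even by $O(\log^2(1/\delta))$ quadratic equations with a convex squared violation. For deterministic algorithms, $\Theta(\log(1/\delta))$ evaluations are necessary and sufficient to decide feasibility in our class. In higher dimension, randomized algorithms need $\Omega(\log(1/\delta)/\log\log(1/\delta))$ evaluations. In contrast, $O(\log\log(1/\delta))$ evaluations suffice if each one returns the Hessians of all the individual constraints.

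**Keywords** Nonlinear optimization · Infeasibility detection · Oracle complexity · Lower bounds

## 1 Introduction

A solver applied to inconsistent constraints $c(x)=0$ should report the inconsistency after few evaluations. The delicate case is when the least violation $\delta=\min\|c\|$ is small, since the problem then looks feasible at every coarser scale. This can happen when a parameter of a model has just crossed the boundary of feasibility. In this paper, we study how the cost of the detection must grow as $\delta$ decreases.

Fast local convergence to infeasible stationary points was established for sequential quadratic programming by Byrd et al. [1] and Burke et al. [2], and for an interior point method by Dai et al. [3]. Armand and Tran [4] obtained a quadratic rate for a primal-dual augmented Lagrangian method; see also Liu et al. [5]. All these results are asymptotic and concern one problem at a time. The theorem in [4] assumes that the Hessian of $\frac12\|c\|^2$ is positive definite at the limit point and that the violation exceeds a tolerance fixed in advance. Its authors observed linear convergence when the violation is close to this tolerance. They asked for a method whose rapid convergence does not depend on the size of the violation [4, Sect. 7].

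Among the known lower bounds, three are close to our setting. Arjevani et al. [6] studied second-order methods for strongly convex minimization, where the dependence on the accuracy is doubly logarithmic for fixed problem constants. Arjevani and Shamir [7] proved a linear-rate barrier for finite sums when a call returns the Hessian of a single summand. Yudin and Gasnikov [8] proved lower bounds for nonlinear systems, inconsistent ones included, for methods that use residuals and Jacobians and move in the span of the Jacobian rows. The algorithms considered here may move anywhere and may evaluate any linear combination of the constraint Hessians. In particular, they have access to the exact Hessian of $\frac12\|c\|^2$.

We give a negative answer to the uniform form of the question in [4]. Within a class of problems with fixed smoothness and growth constants, every deterministic algorithm can be forced through a linear phase of length $\Omega(\log(1/\delta))$ (Theorem 5.1). This length is optimal, and a quadratic phase can follow it (Theorem 4.1). With $m$ constraints, the deterministic cost of deciding feasibility is $\min\{m,\log(1/\delta)\}$, up to a factor $O(\log\log(1/\delta))$ (Theorems 4.1 and 6.1). When the dimensions are unrestricted, randomization saves at most a factor of the same order (Theorem 6.2). To our knowledge, these lower bounds are new.

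The deterministic proofs use the resisting oracle of Nemirovsky and Yudin [9] and the chain principle found in [6,10]. The new difficulty is to build chains of quadratic equations whose growth constant does not deteriorate with their length. The randomized proof adapts the information recursion of Simchowitz et al. [11] from matrices to tensors. Masking exact replies by a random polynomial also appears in [12]. Our upper bounds serve for comparison and use known steps: the regularized Gauss–Newton step [13,14] and a second-order analogue in the spirit of [15–17].

Section 2 fixes the notation, and Sect. 3 defines the problems and the algorithms. Upper bounds are given in Sect. 4. The lower bounds are proved in Sects. 5 and 6, and Sect. 7 discusses their scope.

## 2 Notation

Vector norms are Euclidean. Linear and multilinear maps carry the induced norms, and $\|\cdot\|_F$ is the Frobenius norm. For $c:\mathbb R^n\to\mathbb R^m$, the first two derivatives are $c'$ and $c''$, and
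$$C(x)=c'(x)^\top c'(x)+\textstyle\sum_i c_i(x)\nabla^2c_i(x)$$
is the Hessian of $\frac12\|c\|^2$. A map is *quadratic* if its components are polynomials of degree at most two. Given a point $x^*$ and a quadratic map $h$, we set
$$|h|_*=\max\{\|h(x^*)\|,\|h'(x^*)\|,\|h''\|\}.$$
Finally, $\mathbb B=\{x:\|x\|\le2\}$. The constants in $O$, $\Omega$ and $\Theta$ never depend on $n$, $m$ or $\delta$.

## 3 Problems and Algorithms

We consider the minimization of a function $f$ subject to $c(x)=0$. The objective plays no role below. It may be any function fixed in advance and known to the algorithm.

For $0<\mu\le L$, let $\mathcal C(L,\mu)$ be the class of twice continuously differentiable maps $c$, in all dimensions, that satisfy the following two assumptions.

**Assumption 1** *On $\mathbb B$, the norms of $c$, $c'$ and $c''$ are at most $L$, and $c''$ is $L$-Lipschitz continuous.*

**Assumption 2** *There is a point $x^*$ with $\|x^*\|\le1$ such that, for all $x\in\mathbb B\setminus\{x^*\}$,*
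$$c(x)\ne0\quad\text{and}\quad c(x)^\top c'(x)(x-x^*)\ge\mu\|c(x)\|\,\|x-x^*\|^2.\tag{1}$$

Condition (1) is the restricted secant inequality [18] for the function $\|c\|$. We write $\delta(c)=\|c(x^*)\|$.

**Lemma 3.1** *Under Assumption 2, for $x\in\mathbb B$, $e=x-x^*$ and $\lambda\in[0,1]$,*
$$\|c(x)\|-\|c(x^*+\lambda e)\|\ge\tfrac\mu2(1-\lambda^2)\|e\|^2.\tag{2}$$
*The point $x^*$ is the only minimizer and the only stationary point of $\frac12\|c\|^2$ in $\mathbb B$, and $C(x^*)\succeq\mu\delta(c)I$. If (1) holds on $\mathbb R^n\setminus\{x^*\}$, then $\mathbb B$ can be replaced by $\mathbb R^n$.*

*Proof* By (1), the derivative of $s\mapsto\|c(x^*+se)\|$ is at least $\mu s\|e\|^2$ for $s\in\,]0,1]$. Integration gives (2), so $x^*$ is the unique minimizer. Other stationary points are excluded by (1). For the last inequality, apply (1) at $x^*+sd$, divide by $s^2$ and let $s\to0$. □

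Conversely, suppose that $x^*$ is an infeasible stationary point with $C(x^*)\succ0$, as in [4, Assumption 3]. Then (1) holds near $x^*$ for every $\mu<\lambda_{\min}(C(x^*))/\delta(c)$. Assumption 2 is thus a uniform version of that hypothesis.

The factor $\|c(x)\|$ in (1) is unavoidable when $m\le n$. Indeed, $c'(x^*)^\top c(x^*)=0$ with $c(x^*)\neq0$ forces the rank of $c'(x^*)$ below $n$. A unit vector $d$ in its kernel then satisfies $d^\top C(x^*)d\le L\delta(c)$.

An algorithm learns about $c$ through *calls*. At the $k$th call, it chooses any $(x_k,y_k)\in\mathbb R^n\times\mathbb R^m$ and receives
$$c(x_k),\qquad c'(x_k),\qquad \textstyle\sum_i(y_k)_i\nabla^2c_i(x_k).\tag{3}$$
The choice is a measurable function of the previous replies and, for a randomized algorithm, of an independent random seed. All other computations are free and exact. A returned point counts as the point of one more call. This model contains [4, Algorithm 1], with its inner iterations and with any rules that update its parameters from these data.

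The *$\delta$-decision problem* is to tell whether $\delta(c)=0$ or $\delta(c)\ge\delta$, given that $c\in\mathcal C(L,\mu)$ and that one of the two holds. The numbers $L$, $\mu$ and $\delta$ are known to the algorithm.

Our examples are built from quadratic maps. We call a quadratic map $c$ *$\mu$-regular* if (1) holds on $\mathbb R^n\setminus\{x^*\}$, with $\|x^*\|\le1$ and $|c|_*\le11$. The next lemma allows us to modify such a map away from $x^*$.

**Lemma 3.2** *There are an absolute constant $L_0\ge1$ and, for each $\mu\in\,]0,1]$, a constant $\eta(\mu)\in\,]0,1]$ with the following property. Let $c$ be $\mu$-regular, let $0<r\le1$, and let $h$ be quadratic with $|h|_*\le\eta(\mu)r^3$. Then $c\in\mathcal C(L_0,\mu)$, and there is a smooth map $\tilde c\in\mathcal C(L_0,\mu/4)$ such that*

(i) *$\tilde c=c$ near $x^*$, and $x^*$ is the unique minimizer of $\|\tilde c\|$ on $\mathbb R^n$;*

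(ii) *$\tilde c$ and $c+h$ agree, with all their derivatives, wherever $\|x-x^*\|\ge r$.*

*Proof* Fix a smooth function $\chi$ of $\|x\|^2$, with values in $[0,1]$, equal to $1$ for $\|x\|\le\frac12$ and to $0$ for $\|x\|\ge1$. Its derivatives of order at most three are bounded by some $K\ge1$ independent of $n$. Set
$$p(x)=\big(1-\chi((x-x^*)/r)\big)h(x),\qquad\tilde c=c+p,$$
and let $\varepsilon=\mu/(8+22/\mu)$ and $\eta=\varepsilon/(12K)$. Assertion (ii) is immediate.

On the support of the cutoff, $h$ and its derivatives are at most $3r^3$, while the first three derivatives of the cutoff are at most $Kr^{-3}$. Hence $c$ and $\tilde c$ satisfy Assumption 1 with an absolute constant $L_0$.

Let $e=x-x^*$ and $R=\|e\|>0$. For $R<r/2$, $p$ vanishes near $x$. For $R\ge r/2$ we have $r(1+R)\le3R$, so that $\|h(x)\|\le9\eta R^2$ and $\|h'(x)e\|\le3\eta R^2$. The derivative of the cutoff along $e$ is at most $K$ in absolute value. In all cases,
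$$\|p(x)\|\le\varepsilon R^2\quad\text{and}\quad\|p'(x)e\|\le\varepsilon R^2.$$

Put $u=c(x)$ and $v=c'(x)e$. Lemma 3.1 gives $\|u\|\ge\delta(c)+\mu R^2/2$. Therefore $\|p(x)\|\le\|u\|/4$ and $\tilde c(x)\ne0$. Since $v=u-c(x^*)+\frac12c''[e,e]$, we also have $\|v\|\le(2+11/\mu)\|u\|$. It follows that
$$\tilde c(x)^\top\tilde c'(x)e\ge\mu\|u\|R^2-\varepsilon R^2(\|v\|+2\|u\|)\ge\tfrac\mu2\|u\|R^2\ge\tfrac\mu4\|\tilde c(x)\|R^2.$$
This proves (1) for $\tilde c$ on $\mathbb R^n\setminus\{x^*\}$, and (i) follows from Lemma 3.1. □

## 4 Upper Bounds

For $j\in\{1,2\}$, let $M_j(\cdot\,;x)$ be the Taylor polynomial of $c$ of degree $j$ at $x$. Let $G_j(x)$ be a global minimizer over $z\in\mathbb B$ of
$$\|M_j(z;x)\|+\tfrac L{(j+1)!}\|z-x\|^{j+1}.$$
We write $\Delta(x)=\|c(x)\|-\delta(c)$.

**Lemma 4.1** *Let $c\in\mathcal C(L,\mu)$ and $x\in\mathbb B$.*

(i) *$\Delta(G_1(x))\le\Delta(x)/(1+\mu^2/(16L^2))$.*

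(ii) *$\Delta(G_2(x))\le\frac L3(2\Delta(x)/\mu)^{3/2}$.*

(iii) *Suppose that $\delta=\delta(c)>0$, and let $\Lambda=64L^6/(\mu^4\delta^3)$. If $\Lambda\Delta(x)\le\frac12$, then the Newton point $x^+=x-C(x)^{-1}c'(x)^\top c(x)$ is well defined, lies in $\mathbb B$, and satisfies $\Lambda\Delta(x^+)\le(\Lambda\Delta(x))^2$.*

*Proof* Let $R=\|x-x^*\|$, so that $R^2\le2\Delta(x)/\mu$ by (2). Taylor's theorem, applied at $G_j(x)$ and at $z$, gives
$$\Delta(G_j(x))\le\Delta(z)+\tfrac{2L}{(j+1)!}\|z-x\|^{j+1}\qquad(z\in\mathbb B).$$
The choice $z=x^*$ proves (ii) and shows that $\Delta(G_1(x))\le LR^2$. The choice $z=x-\frac\mu{4L}(x-x^*)$, together with (2), gives $\Delta(G_1(x))\le\Delta(x)-\mu^2R^2/(16L)$. These two estimates imply (i).

On $\mathbb B$, the matrix $C$ has norm at most $2L^2$ and is $4L^2$-Lipschitz continuous. The hypothesis of (iii) gives $R\le\mu\delta/(8L^2)$, hence $C(x)\succeq\frac12\mu\delta I$. The usual estimate for a Newton step yields
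$$\|x^+-x^*\|\le4L^2R^2/(\mu\delta)\le R/2,$$
so that $x^+\in\mathbb B$. Finally,
$$\Delta(x^+)\le\frac{\|c(x^+)\|^2-\delta^2}{2\delta}\le\frac{L^2}\delta\|x^+-x^*\|^2\le\Lambda\Delta(x)^2.\qquad\square$$

**Theorem 4.1** *Fix $L$ and $\mu$, and let $0<\delta\le10^{-2}$.*

(i) *There is a deterministic method, independent of $\delta$ and using at most four calls per iteration, with the following property. On every $c\in\mathcal C(L,\mu)$ with $\delta(c)=\delta$, its iterates $z_k$ satisfy $\Lambda\Delta(z_{k_0+j})\le2^{-2^j}$ for all $j\ge0$, where $k_0=O(\log(1/\delta))$.*

(ii) *The $\delta$-decision problem can be solved with $O(\log(1/\delta))$ calls.*

(iii) *It can also be solved by evaluating $(c,c',c'')$ at $O(\log\log(1/\delta))$ points, hence with $O(m\log\log(1/\delta))$ calls.*

*Proof* Start from the origin, where $\Delta\le L$. For (i), move to the Newton point if it exists, lies in $\mathbb B$, and has a smaller violation than $G_1(z_k)$. Otherwise move to $G_1(z_k)$. Lemma 4.1-(i) bounds $k_0$, and Lemma 4.1-(iii) applies from then on.

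For the decision problem, it suffices to find $x$ with $\Delta(x)<\delta$ and to test whether $\|c(x)\|<\delta$. Iterating $G_1$ proves (ii). A bounded number of steps $G_1$, followed by steps $G_2$, proves (iii), since $m$ calls at one point determine $c''$ there. □

In particular, the slow progress of Newton's method on an example such as $c(x)=\delta+x^2$ is not an intrinsic obstruction. A lower bound of order $\log(1/\delta)$ requires a growing number of constraints.

## 5 Lower Bound for Deterministic Algorithms

Fix $q\in\,]0,1[$, set $\theta=1-q$, and choose $\alpha,\beta>0$ such that
$$\alpha\le\theta/3,\qquad\beta^2\le2,\qquad\beta^2q^4\le\alpha^2(1-q^2).\tag{4}$$
Let $v_1,w_1,\dots,v_N,w_N$ be an orthonormal basis of $\mathbb R^{2N}$. Let $P_i$ be the projector onto the orthogonal complement of the first $i$ pairs, and set $r_i=\theta q^i$. For $\xi\in\mathbb R^{2N}$, put $\xi_0=r_0$ and, for $1\le i\le N$,
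$$\xi_i=v_i^\top\xi,\qquad t_i=(\xi_i-q\xi_{i-1},\,w_i^\top\xi)\in\mathbb R^2,$$
$$b_i(\xi)=\big(\|t_i\|^2,\ \alpha\xi_{i-1}t_i,\ \beta\,t_i\otimes P_i\xi\big)\in\mathbb R^{4N+3}.$$
All the $t_i$ vanish at $\xi^*=\sum_{i=1}^Nr_iv_i$. The middle part of $b_i$ ties level $i$ to level $i-1$. The last part makes the growth constant independent of $N$, while treating all the later directions alike.

Let $n>m\ge(2N+1)^2$. Let $U_1,\dots,U_N$ be linear isometries from $\mathbb R^{4N+3}$ into $\mathbb R^{m-1}$ with mutually orthogonal ranges. For $x=(\xi,z)\in\mathbb R^{2N}\times\mathbb R^{n-2N}$, define
$$c^\delta(x)=\Big(\textstyle\sum_{i=1}^NU_ib_i(\xi),\ \delta+\|z\|^2\Big),\qquad x^*=(\xi^*,0).\tag{5}$$

**Lemma 5.1** *For $0\le\delta\le r_N^2$, the map $c^\delta$ is $\gamma$-regular, where $\gamma=\min\{\beta^2\theta^4/16,\ \alpha^2\theta^2/10\}$.*

*Proof* Write $b=(b_1,\dots,b_N)$, $\tau_i=\|t_i\|$ and $\hat\xi=(\xi_0,\xi)$. Since $\sum\tau_i^2\le4\|\hat\xi\|^2$, we have $b(\xi)=B[\hat\xi,\hat\xi]$ for a bilinear map with $\|B\|^2\le4(4+\alpha^2+\beta^2)\le25$. Moreover $\|\hat\xi^*\|\le1$. Thus $\|x^*\|\le1$ and $|c^\delta|_*\le11$.

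Let $e=\xi-\xi^*$, $e_i=(v_i^\top e,w_i^\top e)$, $e_0=0$ and $a_i=\xi_i-r_i$. We have $|\tau_i-\|e_i\||\le q\|e_{i-1}\|$. The triangle inequality in $\ell_2$ and in $\ell_4$ gives
$$\theta^2\|e\|^2\le\sum_i\tau_i^2,\qquad\theta^4\sum_i\|e_i\|^4\le\sum_i\tau_i^4,\qquad\sum_{j\ge i+2}\tau_j^2\le4\|P_ie\|^2.\tag{6}$$
Each $t_i$ is linear in $e$. Differentiating $\frac12\|b\|^2$ along $e$, we obtain
$$b^\top b'e=\sum_i\tau_i^2\Big[2\tau_i^2+\alpha^2\xi_{i-1}(\xi_{i-1}+a_{i-1})+\beta^2(P_i\xi)^\top P_i(\xi+e)\Big].$$

We apply the identity $2u^\top(u+a)=3\|u\|^2+\|a\|^2-\|u-a\|^2$ to the last two terms of the bracket. By (4), $\beta^2\|P_i\xi^*\|^2\le\alpha^2r_{i-1}^2$. The bracket is therefore at least
$$2\tau_i^2+\tfrac{\alpha^2}2\big(3\xi_{i-1}^2+a_{i-1}^2-2r_{i-1}^2\big)+\tfrac{\beta^2}2\big(3\|P_i\xi\|^2+\|P_ie\|^2\big).$$
From $r_j^2\le\frac54\xi_j^2+5a_j^2$ we get
$$3\xi_j^2+a_j^2-2r_j^2\ge\tfrac14\xi_j^2+\tfrac15r_j^2-10a_j^2.$$
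The negative terms are controlled by the Cauchy–Schwarz inequality, (6) and (4):
$$5\alpha^2\sum_i\tau_i^2a_{i-1}^2\le5\alpha^2\theta^{-2}\sum_i\tau_i^4\le\sum_i\tau_i^4.$$
Consequently,
$$b^\top b'e\ge\tfrac18\|b\|^2+\tfrac78\sum_i\tau_i^4+\tfrac{\beta^2}2\sum_i\tau_i^2\|P_ie\|^2+\tfrac{\alpha^2\theta^2}{10}r_N^2\|e\|^2.$$

In the expansion of $(\sum\tau_i^2)^2$, separate the pairs of indices at distance at most one from the others. Then (6) yields
$$\theta^4\|e\|^4\le\Big(\sum_i\tau_i^2\Big)^2\le3\sum_i\tau_i^4+8\sum_i\tau_i^2\|P_ie\|^2.$$
Since $\gamma\le\frac18$, it follows that $b^\top b'e\ge\gamma(\|b\|^2+\|e\|^4+\delta\|e\|^2)$.

Let $R^2=\|e\|^2+\|z\|^2$. The last component of (5) contributes $2\|z\|^4+2\delta\|z\|^2$, so that
$$(c^\delta)^\top(c^\delta)'(x-x^*)\ge\gamma\big(\|c^0\|^2+\tfrac12R^4+\delta R^2\big)\ge\gamma(\|c^0\|+\delta)R^2\ge\gamma\|c^\delta\|R^2.$$
The first inequality also shows that $c^\delta(x)\ne0$ when $R>0$. □

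For one choice of the parameters, the infeasibility measure is even convex.

**Lemma 5.2** *The values $q=2^{-12}$, $\alpha=\frac14$, $\beta^2=2$ satisfy (4) and make $\|c^\delta\|^2$ convex on $\mathbb R^n$.*

*Proof* Condition (4) is clear. Since $(\delta+\|z\|^2)^2$ is convex, it suffices to treat $\|b\|^2$. Let $s=q\sum_i\xi_{i-1}v_i$ and $t=\xi-s$, so that the $t_i$ are the coordinate pairs of $t$. Then
$$\|b\|^2=\|t\|^4+\alpha^2\sum_i\tau_i^2\xi_{i-1}^2+\sum_i\tau_i^2g_i,\qquad g_i=4t^\top P_is+2\|P_is\|^2.$$
Let dots denote derivatives along a line, and put
$$X=\|t\|^2\|\dot t\|^2,\qquad Y=\sum_i\xi_{i-1}^2\|\dot t_i\|^2.$$
Note that $\|\dot\xi\|\le2\|\dot t\|$ and $\|\dot s\|\le2q\|\dot t\|$.

The second derivative of $\|t\|^4$ is at least $4X$. That of $\tau_i^2\xi_{i-1}^2$ is at least $\xi_{i-1}^2\|\dot t_i\|^2-14\tau_i^2\dot\xi_{i-1}^2$. These last terms sum to at least $Y-56X$.

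Let $\kappa_i=\|t\|+|\xi_{i-1}|$. From $|\xi_j|\le\tau_j+q|\xi_{j-1}|$ we get $(\sum_{j\ge i}\xi_j^2)^{1/2}\le2\kappa_i$, hence $\|P_is\|\le2q\kappa_i$. Therefore
$$|g_i|\le12q\kappa_i^2,\qquad|\dot g_i|\le24q\kappa_i\|\dot t\|,\qquad|\ddot g_i|\le24q\|\dot t\|^2.$$
The second derivative of $\tau_i^2g_i$ is thus bounded in absolute value by $72q(\kappa_i^2\|\dot t_i\|^2+\tau_i^2\|\dot t\|^2)$. These bounds sum to at most $72q(3X+2Y)$. Altogether, the second derivative of $\|b\|^2$ is at least
$$(\tfrac12-216q)X+(\tfrac1{16}-144q)Y\ge0.\qquad\square$$

We can now prove the main result of this section.

**Theorem 5.1** *For every $q\in\,]0,1[$ there are $\mu,\eta>0$ such that the following holds for every deterministic algorithm, every $N\ge1$ and all $n>m\ge(2N+1)^2$. Recall that $r_k=(1-q)q^k$.*

(i) *If $0<\delta\le r_N^2$, there is a quadratic map $c\in\mathcal C(L_0,\mu)$ from $\mathbb R^n$ to $\mathbb R^m$, with $\delta(c)=\delta$, on which*
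$$\|x_k-x^*\|\ge(1-q)q^k\qquad(1\le k\le N).$$
*For $q=2^{-12}$, the function $\|c\|^2$ can be taken convex.*

(ii) *If $0<\delta\le\eta r_N^3$, there are two maps in $\mathcal C(L_0,\mu)$ of these dimensions, with least violations $0$ and $\delta$, on which the first $N$ replies are identical.*

*Hence, for $L\ge L_0$ and $\mu$ below an absolute constant, the deterministic complexity of the $\delta$-decision problem on $\mathcal C(L,\mu)$ is $\Theta(\log(1/\delta))$ as $\delta\to0$.*

*Proof* Take $\mu=\gamma/4$ and $\eta=\eta(\gamma)$. Given $\delta\in[0,r_N^2]$, we choose the data in (5) while the algorithm runs. Suppose that $v_i,w_i,U_i$ have been fixed for $i<k$. Let the $k$th call be made at $x_k=(\xi^k,z^k)$, and let $\bar y_k$ consist of the first $m-1$ components of $y_k$.

Choose orthonormal vectors $v_k,w_k$ in the range of $P_{k-1}$, such that $P_{k-1}\xi^k$ is a multiple of $w_k$. Choose $U_k$ with range orthogonal to $\bar y_1,\dots,\bar y_k$ and to the ranges of $U_1,\dots,U_{k-1}$. This is possible because $m-1\ge N(4N+3)+N$.

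We then have $v_k^\top\xi^k=0$ and $P_k\xi^k=0$. Let $i>k$. Whatever the later choices, the affine functions $t_i$, $\xi_{i-1}$ and $P_i\xi$ vanish at $\xi^k$. Hence $b_i$ and $b_i'$ vanish there. In addition, $U_i^\top\bar y_k=0$, so $b_i$ does not contribute to the Hessian in (3).

The $k$th reply therefore depends only on the data already fixed, and the run that we construct is the run of the algorithm on the final map $c^\delta$. Since $|v_k^\top(\xi^k-\xi^*)|=r_k$, assertion (i) follows from Lemmas 3.2, 5.1 and 5.2.

For (ii), carry out the construction for $c^0$. Apply Lemma 3.2 to the map $c^\delta$ built from the same data, with $r=r_N$ and the constant map $h=c^0-c^\delta$. The resulting map has least violation $\delta$. It agrees with $c^0$ to all orders at $x_1,\dots,x_N$.

The last statement follows from (ii) with $q=\frac12$ and from Theorem 4.1-(ii). □

Thus any error bound $\|x_k-x^*\|\le\varepsilon_k$ that is valid for all the infeasible quadratic problems of the class must satisfy $\varepsilon_k\ge(1-q)q^k$.

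## 6 Fixed Dimensions and Randomized Algorithms

The proof above relies on exact orthogonality, which a random call would destroy. We now use a second family, whose unknown part has low rank and can be hidden by noise. The price is a ratio $q$ that decreases with $N$.

Let $v_1,\dots,v_N\in\mathbb R^n$ and $u_1,\dots,u_N\in\mathbb R^{m-1}$ be orthonormal families. In this section, $q=1/(288\sqrt N)$, $\xi_0=1$, $\xi_i=v_i^\top x$, $x^*=\sum_{i=1}^Nq^iv_i$, and
$$c^0(x)=\Big(\|x\|^2-\|x^*\|^2,\ \tfrac1{12}\textstyle\sum_{i=1}^N\xi_{i-1}(\xi_i-q\xi_{i-1})u_i\Big).\tag{7}$$
The number $\|x^*\|$ depends only on $N$.

**Lemma 6.1** *There is a unit vector $\nu$ such that, for all $\delta\in[0,1]$, the map $c^\delta=c^0+\delta\nu$ is $1$-regular at $x^*$, with least violation $\delta$.*

*Proof* Let $e=x-x^*$, $R=\|e\|$, $e_i=v_i^\top e$, $e_0=0$ and $t_i=e_i-qe_{i-1}$. Then $c^0=\ell+Q$ and $(c^0)'e=\ell+2Q$, where
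$$\ell=(\ell_0,\ell_1)=\Big(2\sum_iq^ie_i,\ \tfrac1{12}\sum_iq^{i-1}t_iu_i\Big),\qquad Q=(R^2,Q_1)=\Big(R^2,\ \tfrac1{12}\sum_ie_{i-1}t_iu_i\Big).$$
These formulas give $|c^\delta|_*\le11$ and $\|Q_1\|\le R^2/6$.

The identity $q^ie_i=q\,(q^{i-1}t_i)+q^2(q^{i-1}e_{i-1})$ implies $(\sum q^{2i}e_i^2)^{1/2}\le24q\|\ell_1\|$. Hence
$$|\ell_0|\le48q\sqrt N\,\|\ell_1\|=\|\ell_1\|/6.\tag{8}$$
Therefore $|\ell^\top Q|\le\|\ell\|\|Q\|/3$, and
$$(c^0)^\top(c^0)'e\ge\tfrac12\|\ell\|^2+\tfrac32\|Q\|^2\ge\tfrac14\|c^0\|^2+R^4\ge\|c^0\|R^2.$$

By (8), there is a fixed vector $g$ with $\|g\|\le\frac16$ such that $\ell_0=g^\top\ell_1$ for all $e$. Let $\nu=(1,-g)/\|(1,-g)\|$. Then $\nu^\top\ell=0$ and $2\nu^\top Q\ge R^2$. It follows that $(c^\delta)^\top(c^\delta)'e$ is positive for $R>0$, and is at least $(\|c^0\|+\delta)R^2\ge\|c^\delta\|R^2$. □

Let $\eta=\eta(1)$, $r=q^N/2$ and
$$N_\delta=\left\lfloor\frac{\log(1/\delta)}{2\log\log(1/\delta)}\right\rfloor.$$
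For $N\le N_\delta$ we have $\log(1/r)\le(\frac14+o(1))\log(1/\delta)$ as $\delta\to0$. There is thus an absolute constant $\delta_0\in\,]0,10^{-2}]$ such that
$$\delta\le\eta r^3/2\qquad(0<\delta\le\delta_0,\ 1\le N\le N_\delta).\tag{9}$$

A first consequence is a bound for a prescribed number of constraints. It matches Theorem 4.1 up to a factor $O(\log\log(1/\delta))$.

**Theorem 6.1** *Let $0<\delta\le\delta_0$ and $n>m\ge3$. In these dimensions, a deterministic algorithm for the $\delta$-decision problem on $\mathcal C(L_0,\frac14)$ needs more than $N=\min\{\lfloor(m-1)/2\rfloor,N_\delta\}$ calls in the worst case.*

*Proof* Let $\bar y_k$ now consist of the last $m-1$ components of $y_k$. At the $k$th call, choose $v_k$ orthogonal to $x_1,\dots,x_k$ and to the previous $v_i$. Choose $u_k$ orthogonal to $\bar y_1,\dots,\bar y_k$ and to the previous $u_i$.

As in Theorem 5.1, the terms of (7) with $i>k$ do not affect the $k$th reply, and $\|x_k-x^*\|\ge q^k>r$. By (9), Lemma 3.2 applies to $c^\delta$ with $h=-\delta\nu$. It gives a map with least violation $\delta$ and the same first $N$ replies as $c^0$. □

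We turn to random data. Let $d\ge6$ be an integer, $m=Nd+1$ and $n=Nd+2$. The vectors $u_i$ are supported on $N$ disjoint blocks of $d$ coordinates, and so are the vectors $v_i$. All their nonzero entries are independent and uniform on $\{\pm d^{-1/2}\}$.

Write $\hat x=(1,x)$, identify $v_i$ with $(0,v_i)$, and put $v_0=(1,0)$. In $\mathbb R^{m-1}\otimes\mathbb R^{n+1}\otimes\mathbb R^{n+1}$, define
$$S_i=\tfrac1{12}\,u_i\otimes v_{i-1}\otimes(v_i-qv_{i-1}),\qquad T=\textstyle\sum_{i=1}^NS_i+Z.$$
Here $Z$ is independent of the $u_i$ and $v_i$, and has independent centered Gaussian entries of variance $\varepsilon^2/d$. The noisy version of (7) is
$$\hat c(x)=\big(\|x\|^2-\|x^*\|^2,\ T[\cdot,\hat x,\hat x]\big).$$

**Lemma 6.2** *For any algorithm applied to $\hat c$,*
$$\Pr\Big(\min_{k\le N}\|x_k-x^*\|\le r\Big)\le\frac{6N(1+2/\varepsilon^2)^N}{d\,r^2}.$$

*Proof* By conditioning on the seed, we may assume that the algorithm is deterministic.

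We first enlarge the information that it receives. By Gram–Schmidt, construct orthonormal sequences $(a_k)$ and $(p_k)$ with $\hat x_k\in\operatorname{span}(a_1,\dots,a_k)$ and $\bar y_k\in\operatorname{span}(p_1,\dots,p_k)$. If a new vector is already in the span, extend the sequence by a fixed rule. Let
$$F_k=\{p_1,\dots,p_k\}^\perp\otimes\{a_1,\dots,a_k\}^\perp\otimes\{a_1,\dots,a_k\}^\perp,$$
and let $\Pi_k$ be the orthogonal projector onto $F_{k-1}\cap F_k^\perp$.

The history $H_k=(\Pi_1T,\dots,\Pi_kT)$ determines the slices $T[\bar y_k,\cdot,\cdot]$, $T[\cdot,\hat x_k,\cdot]$ and $T[\cdot,\cdot,\hat x_k]$, hence the $k$th reply. Thus $a_k$, $p_k$ and $\Pi_k$ are functions of $H_{k-1}$. In orthonormal bases extending the two sequences, $\Pi_k$ keeps the entries whose smallest index is $k$. For every tensor $W$, this gives
$$\|\Pi_kW\|_F^2\le\|W[p_k,\cdot,\cdot]\|_F^2+\|W[\cdot,a_k,\cdot]\|_F^2+\|W[\cdot,\cdot,a_k]\|_F^2.\tag{10}$$

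We measure the progress of the algorithm by
$$\omega_k=\sum_{j=k}^N\big((a_k^\top v_j)^2+(p_k^\top u_j)^2\big).$$
Fix $k\le N$ and put $W=\sum_{i\ge k}S_i$. For $l<k$, the tensor $W$ involves only vectors of index at least $l$. Each of its slices is a sum of mutually orthogonal terms, so (10) yields
$$\|\Pi_lW\|_F^2\le\tfrac{2+2+4}{144}\,\omega_l\le\omega_l.\tag{11}$$

Let $\mathbb P$ be the joint law of the vectors $(u_i,v_i)_{i\le N}$ and of $H_{k-1}$. Let $\mathbb Q$ be the same law when $T$ is replaced by $T-W$. The projectors $\Pi_l$ are mutually orthogonal, and each is determined by the earlier observations. By induction on $l$, given the vectors and $H_{l-1}$, the projection of $Z$ on $F_{l-1}$ is an isotropic centered Gaussian with variance $\varepsilon^2/d$.

The conditional laws of the $l$th observation under $\mathbb P$ and $\mathbb Q$ are therefore Gaussian, with the same covariance and with means that differ by $\Pi_lW$. The chain rule for relative entropy and (11) give
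$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\le\frac d{2\varepsilon^2}\sum_{l<k}\mathbb E\,\omega_l,$$
where $\mathbb E$ refers to the actual run.

Under $\mathbb Q$, the pair $(a_k,p_k)$ is independent of $(u_j,v_j)_{j\ge k}$. Let $X$ be a weighted sum of independent signs with variance $\sigma^2\le1$, and let $G$ be an independent standard Gaussian. Then
$$\mathbb E\,e^{X^2/4}=\mathbb E\,e^{GX/\sqrt2}\le\mathbb E\,e^{G^2\sigma^2/4}=(1-\sigma^2/2)^{-1/2}.$$
Given $a_k$, the variables $\sqrt d\,a_k^\top v_j$, $j\ge k$, are independent and of this form. Their variances $\sigma_j^2$ sum to at most one, so that $\prod_j(1-\sigma_j^2/2)\ge\frac12$. The same holds for $p_k$ and the $u_j$. Hence $\mathbb E_{\mathbb Q}\,e^{d\omega_k/4}\le2$.

We now apply the variational inequality $\mathbb E_{\mathbb P}V\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^V$, valid for every bounded random variable $V$ [19, Chap. 4]. With $V=d\omega_k/4$, it gives
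$$\mathbb E\,\omega_k\le\frac3d+\frac2{\varepsilon^2}\sum_{l<k}\mathbb E\,\omega_l.$$
By induction, $\mathbb E\,\omega_k\le\frac3d(1+2/\varepsilon^2)^{k-1}$.

Finally, suppose that $\|x_k-x^*\|\le r$ for some $k\le N$. Then $v_N^\top\hat x_k\ge r$ and $\|\hat x_k\|^2\le2$. Since $\hat x_k$ lies in the span of $a_1,\dots,a_N$, we get $r^2\le2\sum_{l\le N}\omega_l$. Markov's inequality completes the proof. □

**Theorem 6.2** *Let $0<\delta\le\delta_0$. There are dimensions $m<n\le\exp(O(\log^2(1/\delta)))$ and a random pair of maps in $\mathcal C(L_0,\frac14)$, with a common point $x^*$ and least violations $0$ and $\delta$, such that the following holds for every randomized algorithm. With probability at least $1-\delta$, the runs on the two maps with the same seed receive identical replies to their first $N_\delta$ calls, and*
$$\|x_k-x^*\|>\delta^{1/3}\qquad(1\le k\le N_\delta).$$
*In particular, no algorithm limited to $N_\delta$ calls solves every instance of the $\delta$-decision problem on this class with probability greater than $(1+\delta)/2$.*

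*Proof* Take
$$N=N_\delta,\qquad\varepsilon=\frac{\eta r^3}{72\sqrt N},\qquad d=\left\lceil\frac{12N(1+2/\varepsilon^2)^N}{\delta r^2}\right\rceil.$$
By (9), $\log d=O(\log^2(1/\delta))$. The probability in Lemma 6.2 is at most $\delta/2$.

Let $M=(m-1)+2(n+1)\le4Nd$. The three unit spheres have $\frac16$-nets whose product has at most $13^M$ elements. The norm $\|Z\|$ is at most twice the maximum of $|Z|$ over this product. The Gaussian tail bound and a union bound show that
$$\|Z\|\le6\varepsilon\sqrt{M/d}\le12\varepsilon\sqrt N,\tag{12}$$
except with probability at most $2\cdot13^Me^{-9M/2}\le2e^{-M}\le\delta/2$.

Put $h(x)=(0,Z[\cdot,\hat x,\hat x])$ if (12) holds, and $h=0$ otherwise. Since $\|\hat x^*\|^2\le2$, we have $|h|_*\le36\varepsilon\sqrt N=\eta r^3/2$. By (9) and Lemma 6.1, we may apply Lemma 3.2 to $c^0$ with $h$, and to $c^\delta$ with $h-\delta\nu$. This defines the pair.

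When (12) holds, both maps agree with $\hat c$ to all orders wherever $\|x-x^*\|\ge r$. With probability at least $1-\delta$, (12) holds and the first $N$ calls of the run on $\hat c$ are at distance greater than $r\ge\delta^{1/3}$ from $x^*$. On this event, the three runs coincide during these calls.

An algorithm limited to $N$ calls then gives the same verdict for the two maps. Its two average success probabilities therefore sum to at most $1+\delta$. □

Since $\delta^{1/3}=\exp(-O(N_\delta\log N_\delta))$, no randomized algorithm has an order of convergence greater than one uniformly over the infeasible problems of the class.

## 7 Conclusions

The quadratic rate in [4] cannot be made uniform in the least constraint violation, whatever rules are used for the penalty parameter, the feasibility parameter or the switching tolerance. The obstruction lies in the information (3) available to the solver. A deterministic method can converge quadratically on each infeasible problem of our class, but in the worst case it must first spend $\Theta(\log(1/\delta))$ calls in a linear phase. Access to all the individual constraint Hessians reduces the number of evaluation points exponentially, although the subproblems used in Sect. 4 for this purpose are nonconvex.

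These are worst-case statements in which the dimensions grow as $\delta$ decreases, and Theorem 4.1-(iii) shows that some growth is necessary. We have not optimized the dependence on $L/\mu$. It also remains open whether randomization can actually save the factor $\log\log(1/\delta)$ that separates Theorems 5.1 and 6.2.

## References

1. Byrd, R.H., Curtis, F.E., Nocedal, J.: Infeasibility detection and SQP methods for nonlinear optimization. SIAM J. Optim. **20**(5), 2281–2299 (2010)
2. Burke, J.V., Curtis, F.E., Wang, H.: A sequential quadratic optimization algorithm with rapid infeasibility detection. SIAM J. Optim. **24**(2), 839–872 (2014)
3. Dai, Y.-H., Liu, X.-W., Sun, J.: A primal-dual interior-point method capable of rapidly detecting infeasibility for nonlinear programs. arXiv:1807.02900 (2018)
4. Armand, P., Tran, N.N.: An augmented Lagrangian method for equality constrained optimization with rapid infeasibility detection capabilities. J. Optim. Theory Appl. **181**, 197–215 (2019)
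5. Liu, X.-W., Dai, Y.-H., Huang, Y.-K., Sun, J.: A novel augmented Lagrangian method of multipliers for optimization with general inequality constraints. arXiv:2106.15044 (2021)
6. Arjevani, Y., Shamir, O., Shiff, R.: Oracle complexity of second-order methods for smooth convex optimization. Math. Program. **178**, 327–360 (2019)
7. Arjevani, Y., Shamir, O.: Oracle complexity of second-order methods for finite-sum problems. arXiv:1611.04982 (2016)
8. Yudin, N., Gasnikov, A.: Optimal Gauss–Newton methods: lower complexity bounds and matching algorithms for nonlinear systems. arXiv:2612.00355 (2026)
9. Nemirovsky, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
10. Carmon, Y., Duchi, J.C., Hinder, O., Sidford, A.: Lower bounds for finding stationary points I. Math. Program. **184**, 71–120 (2020)
11. Simchowitz, M., El Alaoui, A., Recht, B.: Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. In: Proceedings of the 50th ACM Symposium on Theory of Computing (2018)
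12. Optimal oracle complexity of superfast convex methods. Preprint, arXiv:2612.25554 (2026)
13. Nesterov, Y.: Modified Gauss–Newton scheme with worst case guarantees for global performance. Optim. Methods Softw. **22**(3), 469–483 (2007)
14. Drusvyatskiy, D., Lewis, A.S.: Error bounds, quadratic growth, and linear convergence of proximal methods. Math. Oper. Res. **43**(3), 919–948 (2018)
15. Gould, N.I.M., Rees, T., Scott, J.A.: Convergence and evaluation-complexity analysis of a regularized tensor-Newton method for solving nonlinear least-squares problems. Comput. Optim. Appl. **73**, 1–35 (2019)
16. Doikov, N., Nesterov, Y.: Optimization methods for fully composite problems. arXiv:2103.12632 (2021)
17. Nabou, Y., Necoara, I.: Efficiency of higher-order algorithms for minimizing composite functions. arXiv:2203.13367 (2022)
18. Zhang, H., Yin, W.: Gradient methods for convex minimization: better rates under weaker conditions. arXiv:1303.4645 (2013)
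19. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press, Oxford (2013)
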